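# Tight Menu-Size Bounds for Federated Learning Contracts Under Strongly Incomplete Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— A federated learning server that knows only the distribution of its users' training costs and delays must post a contract without knowing who will accept it. Ding, Fang, and Huang proposed a contract with one nonzero item for this setting and proved it asymptotically optimal for a fixed finite set of types. We determine how far more items can improve it. We use their model with IID data, no limit on a user's data, and one menu and one deadline for all $N$ users. First, we characterize the cost of the best $k$-item contract within absolute constant factors, for every type distribution, $N$, and $k$. Second, let $V$ be the optimal cost divided by the cost of having no data. For each fixed $k$, the worst-case loss from using $k$ items is a factor $\Theta(V^{-2/(3k+2)})$, for every $N$. Third, suppose that types have a bounded density that is bounded away from zero near zero cost and zero delay. Then a fixed number $k$ of items loses a factor $\Theta((\ln^{(k)}N)^{1/4})$, where $\ln^{(k)}$ is the $k$-fold logarithm. The loss diverges when $k-\ln^*N\to-\infty$ and tends to one when $k-\ln^*N\to+\infty$.**

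***Index Terms*— Federated learning, contract design, menu size, information asymmetry, lower bound.**

## I. Introduction

### A. Background and Motivations

Users of a federated learning platform differ in how much training costs them and in how quickly they can return an update. Ding, Fang, and Huang [1] studied how a server should pay users when both quantities are private. With IID data and a known number of users of each type, they found that the server should rank the types by one criterion and hire only the best.

The problem is harder under *strongly incomplete information*, where the server knows only the type distribution. The best type may then be absent, and the design problem is not convex in general. The authors of [1] therefore proposed the Two-Part Uniform (TPU) contract, which has a single nonzero item. They bounded its additive gap to the complete-information cost and showed that the gap vanishes as the population grows with a fixed finite type distribution. This leaves open how TPU compares with the optimal contract in general.

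A single item has to serve two purposes. Its price should be low, because it buys all the data. Its price should also be high, because somebody must accept it. A second item can offer a high price for a small amount of data and so insure the first. That insurance can in turn be made cheaper by a third item. This raises three questions:

- *What is the lowest cost that the server can reach with $k$ items?*
- *How much can it lose by using TPU, or any other short menu?*
- *How many items does it need when the population is large and the distribution is smooth?*

### B. Contributions

All results concern the IID model of [1], restated in Section II. Write $V_k$ for the best cost with $k$ nonzero items and $V$ for the best cost with any number. Both are measured relative to the cost of having no data.

- *A cost formula for every menu size.* We define a shortest-path quantity $\Lambda_k$ and prove $\Lambda_k/9\le V_k\le 5\Lambda_k/2$. This holds for all $N$, all $k$, and all joint distributions of cost and delay.
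- *The exact worst-case exponent.* We prove $V_k\le45V^{3k/(3k+2)}$. For every $N$, examples with $k+1$ types show that the exponent is best possible. In particular, the worst-case ratio of TPU to the optimum is $\Theta(V^{-2/5})$.
- *A threshold for smooth distributions.* For a bounded density that is bounded away from zero near the origin, no fixed number of items is asymptotically optimal. The number needed has a threshold at $\ln^*N$. For uniform types we also find the leading constant of $V_k$ for each fixed $k$.

### C. Related Work

The closest work is [1] and its conference version [2]. We use their model, and our Lemma 1 is a form of the standard characterization of incentive compatibility found in Lemmas 3 and 4 of [1].

In classical screening models, short menus perform well. Under regularity conditions, $k$ items lose $O(1/k^2)$ [3], [4], and two items capture most of the available gain in a standard procurement model [5]. Our server behaves differently because it suffers a large loss in the rare event that few users accept. Lower bounds on menu size are known for selling several goods [6], [7], and for a buyer with a private value and deadline [8]. Those bounds come from multi-dimensional preferences. Our worst-case examples need only one private dimension.

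Cost-minimization prophet inequalities have a similar tension between a low threshold and the risk of accepting nothing. Livanos and Mehta [9] showed that one threshold loses a polylogarithmic factor for a class of distributions, and Li and Wu [10] analyzed several thresholds for bounded costs. Their buyer moves sequentially and takes one indivisible item. Our server posts all offers at once, chooses quantities, and pays everyone who accepts. Table I compares our guarantees with those of [1].

TABLE I. RATIO OF THE BEST SHORT MENU TO THE OPTIMAL CONTRACT

| Type distribution | TPU | $k$ items ($k$ fixed) | Source |
|---|---|---|---|
| Fixed and finite, $N\to\infty$ | $1+o(1)$ | $1+o(1)$ | [1] |
| Worst case, any $N$ | $\Theta(V^{-2/5})$ | $\Theta(V^{-2/(3k+2)})$ | Theorem 2 |
| Assumption 1, $N\to\infty$ | $\Theta((\ln N)^{1/4})$ | $\Theta((\ln^{(k)}N)^{1/4})$ | Theorem 3 |

## II. System Model

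### A. Users' Types

There are $N$ users. Each has a private type $(\theta,t)\in(0,\infty)^2$, where $\theta$ is the marginal cost of data and $t$ is the communication time. Types are drawn independently from a known distribution. The distribution has finite support in [1]. We allow any distribution, and $\theta$ and $t$ may be correlated.

### B. Contract Formulation

The server announces a deadline $t_{\max}$ and a finite menu of nonnegative items $(s,r)$, including $(0,0)$. An item pays $r$ per round for training on $s$ data per round. A user is *eligible* if $t\le t_{\max}$, in which case the item gives payoff $r-\theta s$. Other users earn no reward and take the zero item.

*Definition 1 (Feasible Contract):* A feasible contract consists of a deadline, a menu, and a measurable assignment of a payoff-maximizing item to each eligible type. Its *size* is its number of nonzero items.

This expresses the individual rationality and incentive compatibility constraints of [1]. TPU contracts are those of size one.

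### C. Server's Cost

With total training time $T$, there are $D=T/t_{\max}$ rounds. The server's cost in [1] is
$$
\gamma_1\min\Big\{\frac1{\sqrt{D\sum s}}+\frac1D,\ C\Big\}+\gamma_2D\sum r ,
$$
where the sums run over users and $C$ is the accuracy loss without data.

We remove the constants by changing units. Put $x=C^2Ds$, $y=\gamma_2Dr/(\gamma_1C)$, and $\tau=t_{\max}/(CT)$. Rename $t/(CT)$ as $t$, and $\gamma_2\theta/(\gamma_1C^3)$ as $\theta$. An eligible user then maximizes $y-\theta x$. The server's expected cost, divided by $\gamma_1C$, becomes
$$
W=\mathbb E\Big[\min\{X^{-1/2}+\tau,\,1\}+\sum y\Big],\qquad X=\sum x. \tag{1}
$$

*Problem 1 (Contract Design With $k$ Items):* Find $V_k$, the infimum of $W$ over feasible contracts of size at most $k$.

Thus $V_1$ is the value of Problem 4 in [1], and $V=\inf_kV_k$ is the value of Problem 3 there. Hiring nobody costs $1$. We write $\ell(X)=\min\{X^{-1/2},1\}$.

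Since $\min_{X>0}(X^{-1/2}+\Theta X)=3(\Theta/4)^{1/3}$, any outcome in which every unit of data is paid at least $\Theta$ costs at least
$$
\min\{1,\ \tau+3(\Theta/4)^{1/3}\}. \tag{2}
$$

## III. Server's Cost With a Limited Menu

In this section, we first decompose contracts into layers. We then give a criterion for the layers and show that it determines $V_k$ within constant factors.

### A. Layered Contracts

*Definition 2 (Ladder):* Fix a deadline $\tau$. A *group* with *price* $\Theta$ is a set of eligible types that contains every eligible type with $\theta<\Theta$ and none with $\theta>\Theta$. A *ladder* is a deadline together with groups $\chi_1\subset\dots\subset\chi_m$ whose probabilities satisfy $0<F_1<\dots<F_m$. We allow $m=0$. A *sub-ladder* keeps the deadline and some of the groups.

The prices of a ladder satisfy $\Theta_1\le\dots\le\Theta_m$. Given *thicknesses* $\delta_j>0$, the *layered contract* buys $\delta_j$ units at unit price $\Theta_j$ from each user in $\chi_j$, for every $j$. If $n_j$ users fall in $\chi_j$, then $X=\sum_j\delta_jn_j$. Layer $j$ has expected payment $\Theta_j\delta_jNF_j$.

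*Lemma 1:* A layered contract with $m$ layers is feasible and has size $m$. Conversely, every feasible contract of size at most $k$ costs at least as much as some layered contract with at most $k$ layers.

The proof is in Appendix I.

### B. A One-Dimensional Criterion for Ladders

Set $F_0=0$ and $n_0=0$. For $0\le a\le m$, let $Q_a=(1-F_a)^N$ be the probability that group $a$ is empty. For $a<b$, define
$$
h_{ab}=\frac{F_b-F_a}{1-F_a},\qquad
w(a,b)=Q_a^{2/3}\Big(\frac{\Theta_bF_b}{h_{ab}}\Big)^{1/3}. \tag{3}
$$
Given that group $a$ is empty, each user lies in group $b$ with probability $h_{ab}$. This probability is nonincreasing in $a$, so $h_{ab}\le h_{0b}=F_b$.

*Definition 3 (Ladder Value):* The value of a ladder is
$$
\tau+\sum_{j=1}^m w(j-1,j)+Q_m .
$$
Let $\Lambda_k$ be the infimum of the values of ladders with at most $k$ groups.

For one group, the value is $\tau+\Theta_1^{1/3}+Q_1$. Up to a constant factor, this is the preference criterion of [1] plus the risk of having no data. A later group is needed only if the previous one is empty, and its term is discounted by $Q_{j-1}^{2/3}$. The factor $F_j/h_{j-1,j}$ is an information rent, since the cheaper users also sell the later layer.

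The next lemma shows that the value can be attained up to a constant factor.

*Lemma 2:* Write $w_j=w(j-1,j)$, and give layer $j$ the thickness $\delta_j=Q_{j-1}^2/(Nh_{j-1,j}w_j^2)$. Then its expected payment is $w_j$. Moreover, for $1\le\beta\le2$ and any other thicknesses,
$$
\mathbb E\big[\ell(X)^\beta;\ n_{j-1}=0<n_j\big]\le2^{\beta/2}Q_{j-1}^{1-\beta}w_j^\beta .
$$

Appendix II contains the proof. The converse is the main technical step.

*Lemma 3:* Every layered contract with $\tau\le1$ and cost $W$ has a sub-ladder of value at most $9W$.

We prove this in Appendix III. The difficulty is that one expensive layer can insure many earlier layers, so bounding the layers separately would count its payment many times. A covering argument lets us count each payment once.

*Theorem 1:* For every type distribution and all $N,k\ge1$,
$$
\tfrac19\Lambda_k\ \le\ V_k\ \le\ \tfrac52\Lambda_k .
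$$

*Proof:* The events $\{n_{j-1}=0<n_j\}$ and $\{n_m=0\}$ partition the outcomes. Hence Lemma 2 with $\beta=1$ gives $W\le\tau+(1+\sqrt2)\sum_jw_j+Q_m$, which proves the upper bound. The lower bound follows from Lemmas 1 and 3 when $\tau\le1$. When $\tau>1$, we have $W\ge1$, while empty ladders show that $\Lambda_k\le1$. ∎

Suppose there are $I$ types with distinct costs. Only $I$ deadlines matter, and each has at most $I$ groups at their lowest prices. A shortest-path computation therefore finds the best ladder in $O(kI^3)$ arithmetic operations. Taking $k=I$ approximates the nonconvex Problem 3 of [1] within a factor of $22.5$.

## IV. Menu Size for Worst-Case Type Distributions

We now use Theorem 1 to find the largest possible loss from a short menu.

*Theorem 2:* Let $N,k\ge1$.

1) Every type distribution satisfies $V_k\le45\,V^{3k/(3k+2)}$.
2) There are distributions with $k+1$ types and arbitrarily small $V$ for which
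$$
V_k\ge\frac{V^{3k/(3k+2)}}{45(k+2)} .
$$
3) For every $\rho\ge1$, there is a distribution with $2k$ types for which $V_k\ge\rho V$ and $\ln(1/V)\le3k\ln(135\rho)$.

In parts 2 and 3, all types have the same delay.

The proof is in Appendix IV. The theorem has three consequences:

- In the original units, the worst-case ratio of TPU to the optimal cost $\mathrm{OPT}$ is $\Theta((\gamma_1C/\mathrm{OPT})^{2/5})$. Two types attain it for every $N$. Thus the convergence in Proposition 1 of [1] gives no uniform bound on this ratio.
- For every $k$, one more item can reduce the cost by an unbounded factor, since $k+1$ items suffice for $k+1$ types.
- For any fixed target ratio above $45$, the worst-case number of items needed is $\Theta(\ln(1/V))$ as $V\to0$.

## V. Menu Size for Smooth Type Distributions

The examples of Theorem 2 depend on $N$ and have widely separated costs. In this section, we show that short menus are also asymptotically suboptimal for a single fixed distribution, such as the uniform one.

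*Assumption 1:* For some $A\ge1$, the type distribution has a density that is at most $A$ everywhere and at least $1/A$ on $(0,1/A]^2$.

Let $L_0=N$ and $L_{k+1}=\max\{1,\ln L_k\}$. Let $\ln^*N$ be the least $k$ with $L_k=1$. For fixed $k$ and large $N$, we have $L_k=\ln^{(k)}N$.

### A. Cost of $k$ Items

We first show that a cheap contract must start with a small group, must end with a large one, and can grow at most exponentially in between.

*Lemma 4:* Suppose Assumption 1 holds and $N$ is sufficiently large. Take a layered contract of cost $W<1/9$, and put $K=9^4ANW^4$.

1) Its deadline satisfies $1/(16ANW^3)\le\tau\le W$. In particular, $K\ge1$.
2) Its sub-ladder from Lemma 3 has $m\ge1$ groups, whose expected sizes $u_j=NF_j$ satisfy
$$
u_1\le K,\qquad u_{j+1}\le4Ke^{2u_j},\qquad u_m\ge\tfrac14\ln\frac N{16K}.
$$
3) Consequently, $12K\ge L_m$.

*Theorem 3:* Under Assumption 1, for all sufficiently large $N$ and all $k\ge1$,
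$$
V_k=\Theta\big((L_k/N)^{1/4}\big),
$$
with constants depending only on $A$. In particular, $V=\Theta(N^{-1/4})$. If the types are uniform, with density $f$, on a rectangle $(0,\bar\theta]\times(0,\bar t]$, then as $N\to\infty$,
$$
V_1\sim\Big(\frac{16\ln N}{fN}\Big)^{1/4},\qquad
V_k\sim\Big(\frac{32\ln^{(k)}N}{fN}\Big)^{1/4}\quad\text{for each fixed }k\ge2 .
$$

Appendices V and VI prove these statements.

The gap between TPU and complete information is attributed in [1] to two causes, the missing information and the restricted contract. Theorem 3 separates them. Put $g=(2AN)^{-1/4}$. With probability at least $1/2$, no user has both $t\le g$ and $\theta\le g^3$. By (2), even a fully informed server therefore has expected cost $\Omega(N^{-1/4})$. So the missing information costs at most a constant factor, while the restriction to TPU costs an unbounded one.

### B. The Threshold at $\ln^*N$

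Theorem 3 shows that $\ln^*N$ items come within a constant factor of the optimum. For any fixed accuracy, a bounded number of further items is enough.

*Theorem 4:* Suppose Assumption 1 holds, let $k=k(N)\ge1$, and let $N\to\infty$.

1) If $k-\ln^*N\to-\infty$, then $V_k/V\to\infty$.
2) If $k-\ln^*N\to+\infty$, then $V_k/V\to1$.

The proof is in Appendix VII. The contract in part 2 uses a few items to imitate the optimal menu and at most $\ln^*N$ items as insurance against increasingly rare shortages.

## VI. Conclusion

We have determined, within absolute constants, the cost of every menu size under strongly incomplete information with IID data. This gives the exact worst-case exponent for TPU and for each longer menu. Under Assumption 1, the number of items needed is unbounded but grows only like $\ln^*N$. We have not optimized the constants or found the limiting ratio when $k-\ln^*N$ stays bounded. The results also leave open the case of limited user datasets, which arises in the non-IID model of [1].

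## Appendix I: Proof of Lemma 1

The menu of a layered contract consists of the zero item and the items $\big(\sum_{l\ge j}\delta_l,\ \sum_{l\ge j}\Theta_l\delta_l\big)$. An eligible user's payoff is the sum of $(\Theta_l-\theta)\delta_l$ over the layers in the item. The assigned item includes every layer with $\Theta_l>\theta$ and none with $\Theta_l<\theta$, so it maximizes the payoff.

Conversely, take a feasible contract. Adding the incentive constraints of two eligible types shows that a strictly cheaper type supplies at least as much data. Assigned items with equal quantities have equal rewards.

Let $(x_1,y_1),\dots,(x_m,y_m)$, with $x_1>\dots>x_m>0$, be the items of positive quantity that are assigned with positive probability. Put $x_{m+1}=y_{m+1}=0$. Let $\chi_j$ be the set of types supplying at least $x_j$, and let $\Theta_j$ be the supremum of their costs. By monotonicity, these sets form a ladder, and $\Theta_j$ is also the supremum over types supplying exactly $x_j$.

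Those types weakly prefer item $j$ to item $j+1$, so $y_j-y_{j+1}\ge\Theta_j(x_j-x_{j+1})$. Hence the layered contract with $\delta_j=x_j-x_{j+1}$ almost surely buys the same data and pays no more. ∎

## Appendix II: Proof of Lemma 2

Write $h=h_{j-1,j}$. By (3), the payment is $\Theta_j\delta_jNF_j=w_j^3/w_j^2=w_j$.

Given $n_{j-1}=0$, the count $n_j$ is binomial with parameters $N$ and $h$, so $1/(n_j+1)$ has conditional mean at most $1/(Nh)$. Using $X\ge\delta_jn_j$ and $1/n\le2/(n+1)$ for $n\ge1$, we obtain
$$
\mathbb E\big[\ell(X)^2\,\mathbb 1_{n_j>0}\mid n_{j-1}=0\big]\le\frac2{\delta_jNh}=\frac{2w_j^2}{Q_{j-1}^2}.
$$
Apply Jensen's inequality to the concave power $\beta/2$, and multiply by $Q_{j-1}$. ∎

## Appendix III: Proof of Lemma 3

For $a=m,m-1,\dots,0$, define
$$
U(a)=\min\Big\{Q_a,\ \min_{b>a}\,[w(a,b)+U(b)]\Big\}.
$$
The best sub-ladder has value $\tau+U(0)$. Let $R$ be the total expected payment. By (1), $\tau\le W$ and $R+\mathbb E\,\ell(X)\le W$. It is therefore enough to prove
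$$
U(0)\le3R+8\,\mathbb E\,\ell(X). \tag{4}
$$

*Step 1: Ranks.* Give index $a$ the rank $i$ if $2^{-i-1}<Q_a\le2^{-i}$. If $Q_m=0$, give $m$ a finite rank larger than all the others. Rank is nondecreasing in $a$.

Let $H_i$ be the maximum of $U(a)$ over indices of rank at least $i$, or $0$ if there are none. Put $g_i=H_i-H_{i+1}\ge0$, so that $\sum_{i\ge0}g_i=H_0\ge U(0)$. Let $R_i$ be the expected payment for the layers of rank $i$. Call $i$ *paid* if some $j>i$ satisfies
$$
R_{i+1}+\dots+R_j\ge(H_i-H_j)/3 . \tag{5}
$$

*Step 2: Paid ranks.* We use the covering argument of Riesz's rising sun lemma. Take the smallest paid $i$ and a $j$ satisfying (5). Repeat with the smallest paid rank that is at least $j$, and continue. The resulting intervals $[i,j)$ are disjoint and cover all paid ranks. The intervals $(i,j]$ are also disjoint. Since $H_i-H_j=g_i+\dots+g_{j-1}$, summing (5) gives
$$
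\sum_{i\text{ paid}}g_i\le3R. \tag{6}
$$

*Step 3: An unpaid rank forces a shortage.* Let $i$ be unpaid. Taking $j=i+1$ in (5) shows that $g_i>0$. Hence $H_i=U(a)$ for some $a$ of rank $i$, and
$$
0<g_i\le U(a)\le Q_a\le2^{-i}.
$$
Let $a'$ be the largest index of rank $i$. Then $Q_{a'}>2^{-i-1}$.

For $j>i$, put $d_j=H_i-H_j$. These numbers are nondecreasing and at least $g_i$. If $b>a'$ has rank $j$, then $w(a,b)\ge U(a)-U(b)\ge d_j$. By (3),
$$
h_{a'b}\le h_{ab}\le4^{-i}\,\Theta_bF_b/d_j^3 .
$$
Therefore
$$
\mathbb E[X\mid n_{a'}=0]=\sum_{b>a'}\delta_bNh_{a'b}\le4^{-i}\sum_{j>i}\frac{R_j}{d_j^3}.
$$
Because $i$ is unpaid, $\sum_{j>i:\,d_j\le s}R_j\le s/3$ for every $s>0$. Thus
$$
\sum_{j>i}\frac{R_j}{d_j^3}=\int_{g_i}^\infty\frac3{s^4}\sum_{j>i:\,d_j\le s}R_j\,ds\le\frac1{2g_i^2}.
$$
By Markov's inequality, $X\le4^{-i}g_i^{-2}$ with conditional probability at least $1/2$. Since $2^ig_i\le1$, it follows that
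$$
\Pr\big[\ell(X)\ge2^ig_i\big]\ge2^{-i-2}.
$$

*Step 4: Adding the shortages.* For each unpaid $i$, the decreasing rearrangement of $\ell(X)$ on $(0,1)$ is at least $2^ig_i$ on the interval $(2^{-i-3},2^{-i-2})$. These intervals are disjoint, so $\mathbb E\,\ell(X)\ge\frac18\sum_{i\text{ unpaid}}g_i$. Together with (6), this proves (4). ∎

## Appendix IV: Proof of Theorem 2

*Part 1.* Take a ladder with any number $m$ of groups and value $\lambda<1$. Put $\eta=\lambda^{3/(3k+2)}$. For $c=1,\dots,k$, let class $c$ consist of the indices $j\in\{1,\dots,m\}$ with $\eta^c<Q_{j-1}\le\eta^{c-1}$. The nonempty classes are consecutive intervals, starting at $j=1$. Keep only the last group of each.

For a class $\{a+1,\dots,b\}$, the inequality $h_{ab}\ge h_{b-1,b}$ gives
$$
w(a,b)\le(Q_a/Q_{b-1})^{2/3}\,w(b-1,b)\le\eta^{-2/3}w(b-1,b).
$$
The last kept index $b$ either equals $m$ or has $Q_b\le\eta^k$. Hence
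$$
\Lambda_k\le\eta^{-2/3}\lambda+\eta^k=2\lambda^{3k/(3k+2)}.
$$
The bound $\Lambda_k\le2\lambda^{3k/(3k+2)}$ also holds when $\lambda\ge1$, because $\Lambda_k\le1$. By Theorem 1, the infimum of $\lambda$ over all ladders is at most $9V$. Thus $V_k\le5(9V)^{3k/(3k+2)}\le45V^{3k/(3k+2)}$.

*The examples.* Fix $I\ge2$ and $0<\eta\le1/8$. Put $v=\eta^{I-1/3}$ and $B=\eta^{-2/3}\ge4$, so that $vB=\eta^{I-1}$. There are $I$ types, all with delay $v$. The first $i$ types have total probability $F_i=1-\eta^{i/N}$ for $i<I$, and $F_I=1$. Thus $Q_i=\eta^i$ and $h_{i-1,i}=F_1$ for $1\le i<I$, while $h_{I-1,I}=1$. Type $i$ has cost
$$
\theta_i=v^3\eta^{-2(i-1)}\,h_{i-1,i}/F_i .
$$
These costs strictly increase. Indeed, $F_{i+1}\le2F_i$ when $i+1<I$, and the factor $h_{i-1,i}/F_i$ is at most $1$, with equality at $i=I$.

The ladder with deadline $v$ and prices $\theta_1,\dots,\theta_I$ has $w(i-1,i)=v$ for every $i$. Every contract costs at least $v$, because it either hires nobody or has $\tau\ge v$. Hence
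$$
v\le V\le\tfrac52(I+1)v. \tag{7}
$$

In any ladder, each group is a prefix $\{1,\dots,b\}$ with price at least $\theta_b$. Consider a step from prefix $a$ to prefix $b=a+d$. We have $h_{ab}\le d\,h_{b-1,b}$, so the step contributes at least
$$
vB^{d-1}d^{-1/3}\ge(d-1)\,vB/2 .
$$
If the ladder ends at prefix $b<I$, its last term is $\eta^b\ge(I-b)vB$. So every omitted prefix adds at least $vB/2$ to the value. Theorem 1 gives
$$
V_k\ge(I-k)\,vB/18. \tag{8}
$$

*Part 2.* Take $I=k+1$. Then $vB=\eta^k=v^{3k/(3k+2)}$, and (7) and (8) give the claim. Letting $\eta\to0$ makes $V$ arbitrarily small.

*Part 3.* Take $I=2k$ and $B=135\rho$. Then $V\le15kv/2$ and $V_k\ge kvB/18$, so $V_k\ge\rho V$. Also $V\ge v\ge\eta^{2k}=B^{-3k}$. ∎

## Appendix V: Proof of Lemma 4

*Part 1.* Since $W<1$, (1) gives $\tau\le W$. With probability at least $1-8AN\tau W^3$, no eligible user has cost below $(2W)^3$. By (2) and individual rationality, the server's cost is then at least $2W$. By Markov's inequality, this event has probability at most $1/2$. Hence $16AN\tau W^3\ge1$. Combining the two bounds gives $K\ge9^4/16>1$.

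*Part 2.* The sub-ladder has value at most $9W<1$, so it is nonempty. Index its groups by $1,\dots,m$. Since $h_{j-1,j}\le F_j$, we have $Q_{j-1}^2\Theta_j\le(9W)^3$. The density bound gives
$$
u_j\le AN\tau\Theta_j\le K/Q_{j-1}^2 .
$$
In particular, $u_1\le K$. We also have $Q_m\le9W\le(K/N)^{1/4}$.

For large $N$, $Q_j=(1-u_j/N)^N\ge e^{-u_j}/2$ whenever $u_j\le\ln N$. In that case, the bound on $u_{j+1}$ (if $j<m$) or on $u_m$ (if $j=m$) follows by substitution. If $u_j>\ln N$, the same bounds hold directly, because $u_{j+1}\le N$ and $K\ge1$.

*Part 3.* Put $z_j=4u_j+8K\ge1$. Then $z_m\ge\ln N$, and $z_{j+1}\le24Ke^{2u_j}\le e^{z_j}$. By induction, $z_j\ge L_{m+1-j}$. Hence $12K\ge z_1\ge L_m$. ∎

## Appendix VI: Proof of Theorem 3

*Order of the lower bound.* By Lemma 1, consider a layered contract with at most $k$ layers. If $W<1/9$, Lemma 4 gives $12\cdot9^4ANW^4\ge L_m\ge L_k$. If $W\ge1/9$, the bound follows from $L_k\le N$.

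*Order of the upper bound.* Fix a deadline $\tau\le1/A$ such that $\nu=N\tau$ is at least $2A^2\ln N$. By Assumption 1 and continuity, each $u\in(0,2\ln N]$ is the expected size of a group with price at most $Au/\nu$.

Define the *tower ladder* by its expected group sizes:
$$
u_1=L_k,\qquad u_{j+1}=\min\{e^{u_j},\,2\ln N\}.
$$
Stop at the first $m$ with $u_m\ge\ln N$. By induction, $u_j\ge L_{k+1-j}$, so $m\le k$. For $j<m$ we have $u_{j+1}\ge2u_j$, and hence $h_{j,j+1}\ge F_{j+1}/2$. It follows that
$$
w(j,j+1)^3\le\frac{2A\,Q_j^2\,e^{u_j}}\nu,\qquad Q_j\le e^{-u_j},\qquad u_j\ge2^{j-1}. \tag{9}
$$
So the ladder has value at most $\tau+(AL_k/\nu)^{1/3}+O(\nu^{-1/3})+1/N$, uniformly in $k$. The choice $\tau=(L_k/N)^{1/4}$ is admissible for large $N$ and makes this value $O(\tau)$. Theorem 1 completes the bound.

*Leading constant, upper bound.* Now let the types be uniform and fix $k$. Put $a_1=1/4$, and $a_k=1/2$ for $k\ge2$. We must show that $V_k\sim(64a_kL_k/(fN))^{1/4}$.

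Choose $u_k=\frac14\ln N$ and $u_j=\frac12\ln u_{j+1}$ for $j<k$, so that $u_1\sim a_kL_k$. Let $\tau=(u_1/(4fN))^{1/4}$. For large $N$, the group of expected size $u_j$ has price $\Theta_j=u_j/(fN\tau)=4\tau^3u_j/u_1$.

Give the first layer thickness $1/(4\tau^2u_1)$. Its expected payment is $\tau$. For $n\ge1$,
$$
\frac1n\le\frac1{n+1}+\frac3{(n+1)(n+2)},
$$
so the binomial count $n_1$ satisfies $\mathbb E[1/n_1;\,n_1>0]\le1/u_1+3/u_1^2$. By Jensen's inequality, $\mathbb E[\ell(X);\,n_1>0]\le(2+o(1))\tau$.

Give the other layers the thicknesses of Lemma 2. For large $N$ we have $u_{j+1}\ge2u_j$, so
$$
w(j,j+1)^3\le2e^{-2u_j}\Theta_{j+1}=8\tau^3/u_1=o(\tau^3).
$$
Finally, $Q_k\le N^{-1/4}=o(\tau)$. Adding the deadline term gives $W\le(4+o(1))\tau$, as required.

*Leading constant, lower bound.* Take a layered contract with at most $k$ layers and $W\le2V_k$. Then $K=O(L_k)$. Since $L_m\le12K$ and $L_{k-1}/L_k\to\infty$, the sub-ladder in Lemma 4 has $m=k$ for large $N$. It is therefore the contract's whole ladder.

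Lemma 4 gives $u_k\ge(\frac14-o(1))\ln N$ and $u_j\ge\frac12\ln(u_{j+1}/(4K))$. As $\ln K=o(L_k)$, iterating yields $u_1\ge(a_k-o(1))L_k$.

Every unit of data is paid at least $\Theta_1$, and $\tau\Theta_1\ge u_1/(fN)$. Since $W<1$, (2) and the arithmetic–geometric mean inequality give
$$
W\ge\tau+3(\Theta_1/4)^{1/3}\ge(64\,\tau\Theta_1)^{1/4}\ge\Big(\frac{64u_1}{fN}\Big)^{1/4}. \qquad ∎
$$

## Appendix VII: Proof of Theorem 4

If $\ln^*N-k\to\infty$, then $L_k\to\infty$. Part 1 therefore follows from Theorem 3.

For part 2, fix $\varepsilon\in(0,1/2)$ and put $\sigma=N^{-1/4}$. Let $N$ be large, and in particular let $\sigma\le\varepsilon^6$. Implied constants below depend only on $A$. Take a layered contract with $W\le(1+\varepsilon)V$. By Theorem 3 and Lemma 4, $W=\Theta(\sigma)$, $\tau=\Theta(\sigma)$, and $\nu=N\tau=\Theta(\sigma^{-3})$.

*Step 1: Rounding.* Let $\Theta(s)$ and $u(s)$ be the price and expected size of the group that supplies at least $s$, both taken as zero if that group is empty. Both functions are nonincreasing, and the expected payment is $\int_0^\infty\Theta(s)u(s)\,ds$.

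Put $s_i=\varepsilon^{38}\sigma^{-2}(1+\varepsilon)^i$ for $0\le i\le M$, where $M$ is the least integer with $s_M\ge(\varepsilon\sigma)^{-2}$. Note that $M$ depends only on $\varepsilon$. Round each user's quantity down to the set $\{0,s_0,\dots,s_M\}$. The result is a layered contract with at most $M+1$ layers. Its payment is a lower Riemann sum of the integral above, so it has not increased.

Let $X$ and $X'$ be the total data before and after rounding. Let $Z$ be the original data of the users who supplied less than $s_0$. Since $W\ge s\,\Theta(s)u(s)\ge s\,u(s)^2/(A\nu)$,
$$
\mathbb EZ\le\int_0^{s_0}u(s)\,ds\le2\sqrt{A\nu Ws_0}=O(\varepsilon^{19}\sigma^{-2}). \tag{10}
$$

*Step 2: Insurance.* At the same deadline, take the tower ladder with $u_1=1$, which has at most $\ln^*N$ groups. Let $Y$ be the data it buys with the thicknesses of Lemma 2. By (9), its payment is $O(\sigma)$. The first two bounds in (9) also hold for $j=0$ with $u_0=0$, so Lemma 2 with $\beta=4/3$ gives
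$$
\mathbb E\,\ell(Y)^{4/3}\le\frac1N+O(\nu^{-4/9})\sum_{j\ge0}e^{-u_j/9}=O(\sigma^{4/3}). \tag{11}
$$

Multiply these thicknesses by $\varepsilon$ and add the layers to the rounded contract. Because types have a density, every group may be taken to be $\{t\le\tau,\ \theta\le\Theta\}$ for its price $\Theta$. The groups are then nested. The new contract is feasible, has size at most $M+1+\ln^*N$, and buys $X'+\varepsilon Y$. Its payment exceeds the original by at most $O(\varepsilon\sigma)$.

*Step 3: Accuracy.* Let $J$ and $J'$ be the old and new values of the minimum in (1). Note that $J\ge\tau$.

Suppose first that $Z\le\varepsilon Y$. Either some user supplied at least $s_M$, so that $\ell(X')\le\varepsilon\sigma$, or $X'+\varepsilon Y\ge X/(1+\varepsilon)$. In both cases $J'\le(1+\varepsilon)J+\varepsilon\sigma$.

On the remaining event $E=\{Z>\varepsilon Y\}$, we have $J'\le J+\varepsilon^{-1/2}\ell(Y)$. If $Y<\varepsilon^{12}\sigma^{-2}$, then $\ell(Y)\ge\sigma\varepsilon^{-6}$. Thus (10), (11), and Markov's inequality give
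$$
\Pr[E]\le\Pr[Y<\varepsilon^{12}\sigma^{-2}]+\Pr[Z>\varepsilon^{13}\sigma^{-2}]=O(\varepsilon^6).
$$
By Hölder's inequality and (11),
$$
\varepsilon^{-1/2}\,\mathbb E[\ell(Y);E]\le\varepsilon^{-1/2}\,O(\sigma)\,\Pr[E]^{1/4}=O(\varepsilon\sigma).
$$

The new contract therefore costs at most $(1+\varepsilon)W+O(\varepsilon\sigma)=(1+O(\varepsilon))V$. If $k-\ln^*N\to\infty$, its size is eventually at most $k$. Since $\varepsilon$ was arbitrary, $V_k/V\to1$. ∎
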